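# The Value of Information Cannot Be Approximated from the Graph, Even with Binary Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal graph can sometimes certify that an observation is worthless to a decision-maker. We ask whether it can certify that an observation is worth little. Suppose that all decisions are binary and utilities lie in $[0,1]$, so that no observation is worth more than $1/2$. We prove that, for every $\varepsilon\in(0,1/4)$, no algorithm distinguishes graphs in which a given observation is worth at most $\varepsilon$ in every model from graphs in which it is worth at least $1/2-\varepsilon$ in some model. The models are finite and classical, but the proof rests on the theorem MIP\* = RE of quantum complexity theory.

In contrast, whether the observation can be worth anything at all is decidable on the same graphs. For a broad class of graphs with given action sets, and with no assumption of solubility, we give a sound and complete criterion for materiality. We also show that every such criterion is NEXP-hard to evaluate.

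## 1 Introduction

The graph of a decision problem is often known long before its probabilities and payoffs. Take an observation $Z$, a binary decision $X$ and an outcome $Y\in[0,1]$. If the graph is $Z\to X\to Y$, then hiding $Z$ from $X$ costs nothing in any model, and $Z$ is called *immaterial*. If we add the edge $Z\to Y$, then hiding $Z$ can cost $1/2$, since the task may be to repeat a fair coin. The graph thus determines the most that the observation can be worth. We call this number its *peak value*.

The usual reasons for studying materiality are also reasons to bound the peak value. A planner who drops an observation to shrink a policy search can accept a small loss. A regulator who withholds a sensitive attribute wants to know how much performance this could cost. The designer of an AI system wants to know how strong the incentive to use some channel could be. In each case a bound of $\varepsilon$ would serve almost as well as a bound of zero.

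For one decision, d-separation settles these questions. Materiality is also understood in *soluble* graphs, where the agent retains whatever it will later need (van Merwijk et al., 2022). Carey, Lee and Evans (2024) sought a complete criterion for insoluble graphs. They noticed that materiality can depend on the number of available actions. They also met an obstacle that they called *superimposition*: a policy can encode a hidden observation in decisions that were meant for something else.

We show that superimposition puts the peak value beyond the reach of every algorithm, and hence of every effective graphical criterion. With binary decisions, the constant guess $1/4$ is always within $1/4$ of the peak value. No algorithm has a better guarantee.

This is not a consequence of any undecidability of materiality. Our graphs belong to a class, the *verifiable* graphs, for which we prove a complete and decidable criterion once the action sets are given. For these graphs we can determine whether an observation can matter, but we cannot estimate how much.

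Section 2 fixes the formalism, and Section 3 reviews earlier results. Section 4 proves the inapproximability theorem. Section 5 gives the complete criterion and a lower bound on its complexity. Section 6 concludes, and three proofs are deferred to the appendices.

## 2 Setup

### 2.1 Modelling decision problems

A *scoped graph* $\mathcal G$ is a finite directed acyclic graph whose vertices are chance variables, decisions and one childless outcome $Y$. The parents of a decision are its *contexts*. Hidden common causes are drawn as chance variables. Each decision comes with a given finite action set, and the graph is *binary* if every action set is $\{0,1\}$.

A *model* gives each chance variable a finite domain, of any size, and a distribution conditional on its parents. It also specifies $Y$ as a function of its parents, with values in $[0,1]$.

A *policy* gives each decision a rule for choosing an action from its contexts. We write $\mu^*(\mathcal G)$ for the maximum expected utility in a given model. Expected utility is linear in each rule, so the maximum is attained by a deterministic policy.

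**Definition 1 (Peak value).** Let $Z$ be a context of $X$, and let $\mathcal G'$ be $\mathcal G$ without the edge $Z\to X$. The *value of information* (VoI) of $Z$ for $X$ in a model is $\mu^*(\mathcal G)-\mu^*(\mathcal G')$. If it is positive, $Z$ is *material* in that model. The *peak value* $\nu(\mathcal G,Z,X)$ is the supremum of the VoI over all models.

If $X$ is binary, then $\nu\le 1/2$. Indeed, a fair coin reproduces the optimal action at $X$ half of the time, so $\mu^*(\mathcal G')\ge\mu^*(\mathcal G)/2$.

### 2.2 Verifiable graphs

Call a decision *external* if it has a child that is not a decision. The other decisions serve only as messages or memory.

**Definition 2 (Verifiable graph).** A scoped graph is *verifiable* if:

1. every chance context is joined to $Y$ by a collider-free path whose interior vertices are chance variables that no decision observes; and
2. every external decision has a directed path to $Y$ whose interior vertices are chance variables.

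Both conditions hold if every chance variable is a parent of $Y$, that is, if we assume nothing about which parts of the environment the agent cares about. They also hold for a finite-memory agent or team whose observations measure, and whose actions affect, a hidden state that influences the reward. They place no restriction on what is forgotten.

## 3 Review of earlier results

### 3.1 Single-decision and soluble settings

With one decision $X$, a context $Z$ can be material exactly when $Y$ is a descendant of $X$ and $Z$ is d-connected to $Y$ given $X$ and its other contexts (Everitt et al., 2021; Lee and Bareinboim, 2020). The witnessing models have a binary decision and VoI $1/2$. So in a binary graph with one decision, the peak value is $0$ or $1/2$, and is easy to compute.

For chance contexts in soluble graphs, van Merwijk et al. (2022) proved that the criterion of Nilsson and Lauritzen (2000) is complete.

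### 3.2 Insoluble settings

Lee and Bareinboim (2020) gave a sufficient condition for immateriality in general graphs. Carey et al. (2024) proved a partial converse. In these works the witnessing model may choose the action sets, whereas we treat them as known.

The closest quantitative result is that of Berker et al. (2026). They fix a finite decision tree and maximise a multiplicative value of information over payoffs. The answer is a computable rational number, and its threshold problem for the value of recall is $\Sigma_2^p$-complete. A causal graph differs from a tree in leaving the state spaces open while imposing independences.

Unbounded state spaces are known to make the implication problem for conditional independence undecidable (Li, 2023; Kühne and Yashfe, 2022). The input there is an arbitrary list of independence statements. Our input is a single acyclic graph, and we obtain a constant gap.

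### 3.3 Nonlocal games

A *nonlocal game* has disjoint finite question sets $Q_1,Q_2$, a rational distribution on $Q_1\times Q_2$, answers $\{1,\dots,k\}$, and a rule saying which answers win. Put $J_i=Q_i\times\{1,\dots,k\}$ and $J=J_1\cup J_2$. For $j=(q,a)\in J_1$ and $j'=(q',a')\in J_2$, let $c_{jj'}$ be the probability of $(q,q')$ if $(a,a')$ wins on these questions, and $0$ otherwise. Note that $\sum c_{jj'}\le k^2$.

The *entangled value* is
$$\mathrm{val}^*=\sup\sum_{j,j'}c_{jj'}\,\langle\psi,(\Pi_j\otimes\Pi_{j'})\psi\rangle .$$
Here $\psi$ is a unit vector in a tensor product of two finite-dimensional Hilbert spaces. For each question $q$, the $\Pi_{q,a}$ are orthogonal projections summing to $I$.

By Naimark dilation, the supremum is unchanged if we allow positive semidefinite operators in place of projections. As the $c_{jj'}$ are nonnegative, we may further allow $\sum_a\Pi_{q,a}\le I$ and $\|\psi\|\le1$.

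**Theorem (MIP\* = RE; Ji et al., 2020).** From a Turing machine one can compute a nonlocal game with $\mathrm{val}^*=1$ if the machine halts, and $\mathrm{val}^*\le1/2$ if it does not.

A strengthening of this theorem has been applied to classical probability before, in the refutation of the Aldous–Lyons conjecture (Bowen et al., 2024a,b). We need only the statement above.

## 4 Main result

### 4.1 Theorem statement and proof overview

**Theorem 1.** From a Turing machine and a rational $\varepsilon\in(0,1/4)$, one can compute a binary verifiable graph $\mathcal G$ with a context $Z$ of a decision $X$ such that:

- **A.** if the machine does not halt, then the VoI of $Z$ for $X$ is at most $\varepsilon$ in every model;
- **B.** if the machine halts, then the VoI is at least $1/2-\varepsilon$ in some model.

Here $Z$ is an earlier decision. If verifiability is not required, $Z$ may instead be a chance variable.

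**Corollary 2.** For binary verifiable graphs, and any rational $\varepsilon\in(0,1/4)$:

1. No algorithm approximates $\nu$ to within a fixed additive error below $1/4$.
2. Any sound criterion whose certificates can be checked by an algorithm fails to certify $\nu<1/2-\varepsilon$ on some graph with $\nu\le\varepsilon$.
3. Among graphs with $\nu\ge1/2-\varepsilon$, no computable function of the graph bounds the domain sizes needed to exhibit VoI greater than $\varepsilon$.

*Proof.* An algorithm as in (1) would decide halting, on taking $\varepsilon$ small. A criterion contradicting (2) would enumerate the non-halting machines. For given domain sizes, the existence of a model with VoI above $\varepsilon$ is a first-order statement about real numbers, and is decidable by Tarski's theorem. So a bound as in (3) would also decide halting. ∎

The proof of Theorem 1 has three stages.

- In Section 4.2 we turn a nonlocal game into a test on a classical Bayesian network, the *collider test*.
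- In Section 4.3 we build a *leak circuit*. It allows a policy to superimpose a secret on its messages exactly when specified conditions hold.
- In Sections 4.4 and 4.5 we join the two. A model can then prevent the secret from leaking only if it passes the collider test.

### 4.2 The collider test

To see how measurements can arise in a classical network, let $V=(v,v')$ be a pair of independent standard Gaussians. Let $\Theta$ be a fair sign, and form the collider $W=(v,\Theta v')$. On its own, $W$ says nothing about $\Theta$. The best prediction of $\alpha v+\alpha'v'$ from $W$ is $\alpha v$.

So conditioning on $W$ acts on linear functions of $V$ as an orthogonal projection. Different colliders can give projections that do not commute, and two independent sources give a tensor product. The following test detects this structure through finitely many finite-valued statistics.

Fix a game and a rational $\beta>0$, and set
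$$\eta=\frac1{250k^3},\qquad \delta=\eta^2,\qquad \rho=\frac{\eta}{6k},\qquad T=\Big\lceil \frac{2\cdot10^4\,k^4(|J|+1)^2}{\beta}\Big\rceil .$$
Note that $\delta$ does not depend on $\beta$. Let $\Gamma$ be a finite, $\rho$-dense set of rational points in the unit ball of $\mathbb C^T$.

**Definition 3 (Collider test).** The graph $N_0$ has roots $V_1,V_2$ and $\Theta_j$ for $j\in J$. For each $j\in J_i$ it has a collider $V_i\to W_j\leftarrow\Theta_j$.

A *realisation* consists of a finite Bayesian network on $N_0$ and the following *labels*. Each label is a function of the stated variables, which we call its *view*:

- $\theta_j\in\{\pm1\}$, with view $\Theta_j$;
- $u\in\Gamma$, with view $(V_1,V_2)$;
- $p_j,r_j\in\Gamma$, with view $(W_j,V_{3-i})$ for $j\in J_i$.

The labels are *accepted* if

- **(T1)** $\|u-p_j-\theta_jr_j\|\le\eta$ for every $j$;
- **(T2)** $\|u-\sum_a p_{q,a}\|\le\eta$ for every question $q$;
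- **(T3)** $\sum_{j,j'}c_{jj'}\operatorname{Re}\langle p_j,p_{j'}\rangle\ge3/4$.

**Lemma 3.** If $\mathrm{val}^*=1$, there is a realisation that is accepted with probability at least $1-\beta$, and in which each $\theta_j$ is uniform and independent of $W_j$.

The construction follows the Gaussian example and is given in Appendix A. For the converse, we extract a quantum strategy from an arbitrary realisation.

**Lemma 4.** If $\mathrm{val}^*\le1/2$, then every realisation has one of the following $|J|+1$ *defects*: it is rejected with probability greater than $\delta$; or, for some $j$, a function of $W_j$ equals $\theta_j$ with probability greater than $1/2+\delta$.

*Proof.* Suppose that a realisation has no defect. Write $\|\cdot\|_2$ for the root mean square norm of a random vector.

*The operators.* Let $\mathcal H_1=L^2(V_1)\otimes\mathbb C^T$ and $\mathcal H_2=L^2(V_2)$. As $V_1$ and $V_2$ are independent, $u$ is a vector in $\mathcal H_1\otimes\mathcal H_2$, of norm at most one. For $j\in J_i$, define an operator on $\mathcal H_i$ by
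$$A_jf=\mathbb E\big[\,\mathbb E[f\mid W_j]\;\big|\;V_i\big].$$
This is a contraction followed by its adjoint, so $0\le A_j\le I$. We let $A_j$ act on its own tensor factor. Since $V_{3-i}$ is independent of $(V_i,\Theta_j,W_j)$,
$$A_ju=\mathbb E\big[\,\mathbb E[u\mid W_j,V_{3-i}]\;\big|\;V_1,V_2\big].$$

*Their action on $u$.* Let $b_j=\mathbb E[\theta_j\mid W_j]$. The best guess of $\theta_j$ succeeds with probability $(1+\mathbb E|b_j|)/2$. Hence $\mathbb E|b_j|\le2\delta$, and $\|b_j\|_2\le2\eta$.

Condition (T1) fails with probability at most $\delta$, so $\|u-p_j-\theta_jr_j\|_2\le\eta+3\sqrt\delta=4\eta$. The conditional expectation of $p_j+\theta_jr_j$ given $(W_j,V_{3-i})$ is $p_j+b_jr_j$. Writing $u_j=\mathbb E[p_j\mid V_1,V_2]$, we obtain
$$\|A_ju-u_j\|_2\le6\eta. \tag{1}$$
Likewise, (T2) gives $\|u-\sum_au_{q,a}\|_2\le(k+2)\eta$. So $S_q=\sum_aA_{q,a}$ satisfies $\|S_qu-u\|_2\le9k\eta$.

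*Normalisation.* Define $L_q=\max(S_q,1)^{-1/2}$ by functional calculus, and put $\tilde A_{q,a}=L_qA_{q,a}L_q$. These operators are positive semidefinite, and $\sum_a\tilde A_{q,a}=\min(S_q,1)\le I$. Since $|\max(x,1)^{-1/2}-1|\le|x-1|$ for $x\ge0$, we have
$$\|L_qu-u\|_2\le9k\eta. \tag{2}$$

*The value.* Take $j=(q,a)\in J_1$ and $j'=(q',a')\in J_2$. By (2), $(L_q\otimes L_{q'})u$ is within $18k\eta$ of $u$. So $\langle u,(\tilde A_j\otimes\tilde A_{j'})u\rangle$ is within $36k\eta$ of $\langle A_ju,A_{j'}u\rangle$. By (1), the latter is within $12\eta$ of $\langle u_j,u_{j'}\rangle$. This equals $\mathbb E\langle p_j,p_{j'}\rangle$, because $W_j$ and $W_{j'}$ are independent given $(V_1,V_2)$.

The sum in (T3) has expectation at least $\frac34(1-\delta)-k^2\delta\ge\frac34-2k^2\eta$. Therefore
$$\mathrm{val}^*\ge\tfrac34-2k^2\eta-48k^3\eta\ge\tfrac34-\tfrac15>\tfrac12,$$
a contradiction. ∎

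### 4.3 The leak circuit

The model chooses the utility function, so we cannot write the collider test into the reward. It must be enforced by the graph.

#### 4.3.1 Two switches

Suppose that a one-bit message knows a payload bit $P$ and a secret bit $B$, and that its receiver must output $P$. Ordinarily the message has no room for $B$. But if the receiver has another context $x$ that reveals $P$, then the message is free to carry $B$. This is a switch that opens when $x$ depends on $P$.

Now suppose instead that $x$ is the message's only source of information about $P$. If $x$ does not depend on $P$, then there is no payload to deliver, and the message is again free. This is a switch that opens when $x$ does *not* depend on $P$.

With both kinds of switch, we can make the passage of $B$ depend on any Boolean condition on these dependences.

#### 4.3.2 The general construction

A *blueprint* consists of:

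- a directed acyclic graph $N$ of chance variables, whose joint values we call *worlds*;
- a set of *wires*, each with a view contained in $N$;
- a sequence of *readers*, each with contexts among $N$, the wires and the earlier readers, some of which are designated *probes*;
- a set of *alarms*, each a pair $(\mathcal D,\mathcal L)$ of disjoint sets of wires.

**Definition 4 (Leak circuit).** The chance variables of the circuit are those of $N$ and two further roots $E_B,E_P$. Its decisions are binary, and are as follows:

- $B$, with context $E_B$, and $P$, with context $E_P$;
- the wires, each having its view and $P$ as contexts;
- the readers;
- the messages and receivers of the lines described next.

A *line* is a sequence of switches. The $\ell$th switch has a message $M_\ell$ and a receiver $R_\ell$, and we put $M_0=B$. There are two types.

| Switch | Contexts of $M_\ell$ | Contexts of $R_\ell$ |
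|---|---|---|
| type 0, controlled by a set $\mathcal D$ of wires | $N,\ M_{\ell-1},\ \mathcal D$ | $N,\ M_\ell$ |
| type 1, controlled by a wire or probe $x$ | $N,\ M_{\ell-1},\ P$ | $N,\ M_\ell,\ x$ |

Each alarm $(\mathcal D,\mathcal L)$ has its own line. This begins with a type 0 switch controlled by $\mathcal D$, and continues with one type 1 switch for each wire in $\mathcal L$. Each probe has a line consisting of one type 1 switch, controlled by that probe.

The *checked* decisions are $B$, $P$, the wires and the receivers. The *exits* are the variables of $N$, the decision $P$, and the last message of each line.

Fix deterministic rules for the wires and readers, and a world $\omega$. Each wire and reader is then a function of $P$. Call it *live* if this function is non-constant, and *dead* otherwise. An alarm $(\mathcal D,\mathcal L)$ is *triggered* if all wires in $\mathcal D$ are dead and all wires in $\mathcal L$ are live. The world is *open* if some alarm is triggered or some probe is live. Otherwise it is *sealed*.

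In open worlds, the secret can be sent without changing any checked decision.

**Lemma 5 (Open worlds leak).** Take any deterministic rules for the circuit, and replace the readers' rules by any other deterministic rules. The rules of the messages and receivers can then be changed so that:

1. every checked decision takes its original value, for all values of the chance variables; and
2. in every world that is open under the new rules, $B$ is a function of the exits.

*Proof.* All messages and receivers see $\omega$, so they know which wires and probes are live. The original value of every decision in the circuit is a function of $(\omega,B,P)$.

Consider the line of an alarm, which involves no reader. If the alarm is not triggered, keep the original rules. If it is triggered, let each message copy its predecessor, so that all of them equal $B$. The first receiver then knows $B$, and it knows the wires in $\mathcal D$ because they are dead. So it can compute the original $M_1$ and take its original action. Every later receiver knows $B$, and recovers $P$ from its live control. So it too can take its original action.

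Now consider the line of a probe. Its message sees $(\omega,B,P)$. If the probe is dead under the new rules, the message sends the receiver's original action, which the receiver copies. If the probe is live, the message sends $B$. The receiver then recovers $P$ from the probe and computes its original action.

In an open world, some line that can be identified from $\omega$ ends with the value of $B$. ∎

For the converse, let $E_B$ and $E_P$ be fair bits, and fix *intended* rules for the wires. Say that the circuit *passes* if:

- $B=E_B$, $P=E_P$, and each wire takes its intended value;
- each type 1 receiver outputs $P$;
- each type 0 receiver outputs $P$ whenever one of its controlling wires is live under the intended rules.

Passing is determined by the chance variables and the checked decisions. Some policy always passes, since a message can recover $P$ whenever its receiver must output it.

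**Lemma 6 (Sealed worlds do not leak).** Take any deterministic policy. Let $\omega$ be sealed under the intended wire rules and the policy's reader rules. Then, for every function $g$ of the exits,
$$\Pr(\text{the circuit passes and }g=E_B\mid\omega)\le1/2 .$$

*Proof.* If some wire departs from its intended rule at $\omega$ for some value of $P$, then the circuit passes with probability at most $1/2$. So assume that none does.

As $\omega$ is sealed, each line contains a type 0 switch with a live controlling wire, or a type 1 switch with a dead control. Choose one such switch in each line. Given $\omega$, its receiver's action is a function $h$ of its message alone, and passing requires this action to equal $E_P$.

If some such $h$ is constant, the circuit passes with probability at most $1/2$. Otherwise each $h$ is a bijection. On passing outcomes, the chosen message then equals $h^{-1}(E_P)$, and every later message in its line is also determined by $E_P$. So on passing outcomes, $g$ agrees with a fixed function of $E_P$. That function equals $E_B$ with probability $1/2$. ∎

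### 4.4 The graph

Given the machine, take the game supplied by MIP\* = RE. Choose the following parameters, in order:

- an integer $s$ with $(2/3)^s\le\varepsilon$;
- $\gamma=\min\{\varepsilon/s,\ 1/(3|J|+6)\}$ and $\lambda=\delta/(2|J|+2)$;
- an integer $n$ with $e^{-2\lambda^2n}\le\gamma$;
- $\beta=\gamma/n$, which fixes the collider test.

We will run $n$ copies of the test. Write $\mathbf W_j$ for the $n$ copies of $W_j$. For $e\in\{\pm1\}^n$, say that $(j,e)$ is a *match* if $e$ agrees with the $n$ copies of $\theta_j$ in at least $(1/2+\lambda)n$ places. The blueprint is as follows.

- **Chance variables.** $N$ consists of $n$ disjoint copies of $N_0$ and an isolated root $O$.
- **Label wires.** Each label in each copy has a block of wires with the same view as that label. We fix a surjection from the live/dead patterns of the block onto the label's alphabet. The pattern thus encodes a value of the label.
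- **Flags.** For each pair $(j,e)$ there is a wire $f_{j,e}$ with view $N$.
- **Readers.** For each $j$, a *guesser* $G_j$ sees $\mathbf W_j$ and the flags $f_{j,e}$ for all $e$. A final reader $F$ sees only the guessers. It is the only probe.
- **Alarms.** Call a live/dead pattern of all the wires *admissible* if the encoded labels are accepted in every copy, and $f_{j,e}$ is live for every match $(j,e)$. Each inadmissible pattern has an alarm, triggered by exactly that pattern.

The graph $\mathcal G$ contains $s$ disjoint copies of the resulting circuit, and three more vertices:

- the decision $Z$, which sees the $s$ secrets $B$;
- the decision $X$, which sees $Z$ and all the exits;
- the outcome $Y$, whose parents are $X$, all checked decisions and all chance variables.

This graph is binary and verifiable. It is computable, because acceptance can be decided in rational arithmetic.

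### 4.5 Bounding the value of information

#### 4.5.1 Case 1: the machine does not halt

**Lemma 7.** If $\mathrm{val}^*\le1/2$, then for any model and any deterministic wire rules, there are reader rules under which the world of a circuit is open with probability at least $1-\gamma$.

*Proof.* Whether a wire is live depends only on its view. So the label wires define a realisation of the test in each of the $n$ copies. These copies are independent, since they are disconnected within $N$ and have no other parents. By Lemma 4, at least $n/(|J|+1)$ of them share a defect.

Suppose that the shared defect is rejection. Then all copies are accepted with probability at most $(1-\delta)^{n/(|J|+1)}\le e^{-2\lambda n}\le\gamma$. In every other world an alarm is triggered.

Suppose instead that the shared defect is the predictability of $\theta_j$. Let $\hat e(\mathbf W_j)$ list the best guess in each copy. The guesses succeed independently, each with probability at least $1/2$. Their average success probability is at least $1/2+2\lambda$. By Hoeffding's inequality, $(j,\hat e)$ is a match with probability at least $1-\gamma$.

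Let $G_j$ copy the flag $f_{j,\hat e}$, and let $F$ copy $G_j$. When $(j,\hat e)$ is a match, either this flag is live, and then so is $F$, or it is dead, and then an alarm is triggered. ∎

#### 4.5.2 Case 2: the machine halts

Here the guessers cannot locate a match. They might still combine many flags, for instance by taking a parity. To limit what this achieves, we make the unmatched flags live at random.

**Lemma 8.** If $\mathrm{val}^*=1$, there are a Bayesian network on $N$ and intended wire rules such that, for all deterministic reader rules, the world is sealed with probability at least $1/3$.

*Proof.* Use the realisation of Lemma 3 in each copy. Encode each label by letting the wires in its block equal $P$ or $0$, according to whether they should be live or dead.

Let $O$ consist of independent fair bits $o_f,o'_f$, one pair for each flag $f$. Put $\sigma_f=1$ if $f$ belongs to a match, and $\sigma_f=o'_f$ otherwise. The intended value of $f$ is $o_f\oplus\sigma_fP$. An alarm is then triggered only if some copy is rejected, which has probability at most $n\beta=\gamma$.

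It remains to consider $F$. Condition on all of $N$ except $O$. Fix $j$, and let $H$ be the set of flags $f_{j,e}$ that belong to matches. Write the rule of $G_j$ as a $\pm1$-valued function $h$ of its flags. Its Fourier coefficients $\hat h(I)$, indexed by sets $I$ of flags, depend only on $\mathbf W_j$.

The actions of $G_j$ under $P=0$ and $P=1$ are $h(o)$ and $h(o\oplus\sigma)$. They have the same distribution, and their covariance is
$$\kappa_j=\sum_{\emptyset\ne I\subseteq H}(-1)^{|I|}\,\hat h(I)^2 .$$
Sets $I\not\subseteq H$ contribute nothing, because $\sigma$ is uniform outside $H$.

Given $\mathbf W_j$, the copies of $\theta_j$ are independent fair signs. By Hoeffding's inequality, any fixed nonempty $I$ then lies in $H$ with probability at most $\gamma$. Parseval's identity gives $\mathbb E|\kappa_j|\le\gamma$.

Two signs with covariance $\kappa_j$ are at total variation distance $|\kappa_j|/2$ from independent signs with the same marginals. Different guessers use disjoint parts of $O$. So the inputs of $F$ under $P=0$ and $P=1$ are within total variation distance $\sum_j|\kappa_j|/2$ of two independent, identically distributed vectors. On such a pair, any binary function takes equal values with probability at least $1/2$.

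Hence $F$ is dead with probability at least $1/2-|J|\gamma/2$. The world is sealed with probability at least $1/2-(|J|+2)\gamma/2\ge1/3$. ∎

The two cases now give the theorem.

*Proof of Theorem 1.* **A.** Take any model and a deterministic optimal policy. In each circuit, change the readers as in Lemma 7, and the lines as in Lemma 5. The chance variables have no decision parents, so their distribution is unchanged.

With probability at least $1-s\gamma\ge1-\varepsilon$, all $s$ worlds are open. In that event $X$ learns every world, payload and secret from the exits. It can therefore compute the original values of all its contexts, including $Z$, and take its original action. Every parent of $Y$ then has its original value. The new policy does not use $Z\to X$, and it loses at most $\varepsilon$.

**B.** Equip each circuit as in Lemma 8, with $E_B$ and $E_P$ fair bits. Let $Y=1$ if all circuits pass and $X$ equals the parity of the $s$ bits $E_B$. Otherwise let $Y=0$. With the edge $Z\to X$, utility $1$ is attainable: $Z$ computes the parity and $X$ copies it.

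Now take a deterministic policy without that edge. The $s$ worlds are independent, so some world is sealed with probability at least $1-(2/3)^s\ge1-\varepsilon$. Condition on all the worlds, choose a sealed circuit, and condition also on $E_B$ and $E_P$ in every other circuit. Then $X$ is a function of the chosen circuit's exits, and $Y=1$ requires it to equal that circuit's $E_B$, up to a fixed flip. By Lemma 6, the conditional utility is at most $1/2$. So the expected utility is at most $1/2+\varepsilon$, and the VoI is at least $1/2-\varepsilon$.

Finally, let $Z$ be a chance variable with the same parents, and with $X$ as its only child. In B, the model sets $Z$ to the parity. In A, once $X$ knows the secrets, it privately samples a substitute for $Z$ from the correct conditional distribution. As $Z$ has no other child, the same bound follows. ∎

## 5 A complete criterion for materiality

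We now show that, in verifiable graphs, it is decidable whether $\nu=0$.

### 5.1 Translations

For a decision $D$, let $O_D$ be its set of chance contexts. A *table* for $D$ is a function from the actions of its decision contexts to its own actions. A deterministic rule assigns a table to each value of $O_D$. There are finitely many tables, however large the chance domains are.

A *profile* $t=(t_D)$ contains one table for each decision. Evaluating the tables in topological order determines every action. Let $\mathrm{act}(t)$ be the resulting tuple of external actions.

Let $O'_D$ be the set of chance contexts of $D$ in $\mathcal G'$, and let $K(D)$ be the set of decisions $D'$ with $O_{D'}\subseteq O'_D$. These are the decisions whose original tables $D$ can work out after the edge has been removed.

**Definition 5 (Translation).** A *translation* $\tau$ gives each decision $D$ a map $\tau_D$ from tuples $(t_{D'})_{D'\in K(D)}$ of tables in $\mathcal G$ to tables for $D$ in $\mathcal G'$, such that $\mathrm{act}(\tau(t))=\mathrm{act}(t)$ for every profile $t$.

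This definition mentions only the graph and the action sets. The existence of a translation can be decided by a finite search.

**Theorem 9.** In any scoped graph, if a translation exists, then $Z$ is immaterial for $X$ in every model. In a verifiable graph, if no translation exists, then $Z$ is material for $X$ in some model.

A policy that avoids $Z$ might be tailored to the model in an arbitrary way. The proof, in Appendix B, uses Ramsey theory to build one model in which any such policy must contain a translation. This adapts the recolouring method of Feder and Vardi (1998), which Barsukov, Pinsker and Rydval (2025) extended to colourings of tuples.

### 5.2 An example

Let $A$ and $Z$ be chance roots. Let $X_1$ see $(A,Z)$, let $X_2$ see $(X_1,Z)$, and let $X_3$ see $(X_2,Z)$. The parents of $Y$ are $A$, $Z$ and $X_3$. We ask whether $Z$ can be material for $X_2$.

If $X_1$ has no more actions than $X_2$, let $X_2$ apply a fixed injection. Then $X_3$ inverts it and applies $t_{X_3}\circ t_{X_2}$. Otherwise, let $X_2$ apply a fixed surjection, and let $X_1$ send a preimage of $t_{X_2}(t_{X_1})$. In both cases we have a translation, so $Z$ is immaterial for $X_2$ whatever the action sets.

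The criterion of Lee and Bareinboim (2020) does not detect this. Its first condition requires a policy node $\pi_{X_2}$ to be d-separated from $Y$ by a set that contains $X_2$ and omits $Z$. But the path $\pi_{X_2}\to X_2\leftarrow Z\to Y$ is active given any such set. So that criterion is incomplete, which answers a question of Carey et al. (2024).

### 5.3 The cost of completeness

A translation can be very large. Some such cost is unavoidable.

**Theorem 10.** For binary verifiable graphs, deciding whether $Z$ is immaterial for $X$ in every model is NEXP-hard.

The proof, in Appendix C, reuses the leak circuit. Since $\mathrm{NP}\ne\mathrm{NEXP}$, no sound and complete criterion for these graphs has certificates of immateriality that are of polynomial size and checkable in polynomial time. In particular, it cannot consist of guessing some vertex sets and an ordering, and then checking polynomially many d-separations.

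## 6 Conclusion

For verifiable graphs with given action sets, materiality has a complete criterion. An observation is always immaterial exactly when the decisions can rewrite their tables locally so as to do without it. The peak value, however, admits no nontrivial approximation, even when every decision is binary.

Two features of insoluble graphs combine to cause this. Independent sources and colliders allow a classical network to encode an entangled strategy. Superimposition then allows the graph to test that encoding without any control over the reward.

Both results treat the action sets as known. We have not determined whether the supremum over all action sets can be approximated, nor whether materiality with given action sets is decidable in graphs that are not verifiable. In applications, sharp bounds on the value of information will need a restricted class of graphs or some further knowledge, such as a bound on the state spaces.

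## Appendix A. Proof of Lemma 3

We use the standard representation of inner products by Gaussian covariances, and then discretise.

**A Gaussian network.** Choose a strategy $(\psi,\Pi_j)$ on $\mathbb C^d\otimes\mathbb C^d$ with value at least $0.99$. Let $V_i$ consist of $T$ independent standard complex Gaussian vectors $v_i^1,\dots,v_i^T\in\mathbb C^d$. Let $\Theta_j=\theta_j$ be a fair sign.

For $j\in J_i$, obtain $W_j$ by applying the self-adjoint unitary $\Pi_j+\theta_j(I-\Pi_j)$ to each vector in $V_i$. By unitary invariance, $W_j$ is independent of $\theta_j$.

With inner products linear in their second argument, define
$$\Phi(\varphi)=\frac{0.9}{\sqrt T}\big(\langle v_1^\ell\otimes v_2^\ell,\varphi\rangle\big)_{\ell\le T}.$$
Let $\Pi_j$ act on its own factor, and consider the *ideal vectors*
$$u^\circ=\Phi(\psi),\qquad p_j^\circ=\Phi(\Pi_j\psi),\qquad r_j^\circ=\theta_j\,\Phi((I-\Pi_j)\psi).$$
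They satisfy (T1) and (T2) with zero error, for all values of $V_1,V_2$ and the signs.

They can also be computed from the required views. Indeed, substituting $W_j$ for $V_i$ in the formulas for $\Phi(\Pi_j\psi)$ and $\Phi((I-\Pi_j)\psi)$ gives $p_j^\circ$ and $r_j^\circ$ respectively.

**Concentration.** Let $\|\varphi\|\le1$ and $\xi=\langle v_1^\ell\otimes v_2^\ell,\varphi\rangle$. Given $v_2^\ell$, the variable $\xi$ is complex Gaussian, so its fourth absolute moment is twice its squared variance. That variance is a weighted sum of unit exponential variables with total weight at most one. Hence $\mathbb E|\xi|^4\le4$.

It follows that, for $\|\varphi\|,\|\varphi'\|\le1$, the inner product $\langle\Phi(\varphi),\Phi(\varphi')\rangle$ has mean $0.81\langle\varphi,\varphi'\rangle$ and variance at most $4/T$. These bounds do not depend on $d$.

At most $(|J|+1)^2$ squared norms and inner products are relevant. By Chebyshev's inequality and the choice of $T$, all of them lie within $0.02/k^2$ of their means with probability at least $1-\beta/2$. In that event the ideal vectors have norm at most $0.95$, and their sum in (T3) is at least $0.78$.

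**Discretisation.** Let $\chi$ be a finite-valued measurable map from $\mathbb C^{dT}$ to itself. Define a finite network on $N_0$ by giving $\tilde V_i$ the law of $\chi(V_i)$, and $\tilde W_j$ the conditional law of $\chi(W_j)$ given $(\chi(V_i),\theta_j)$.

For each single $j$, the tuple $(\tilde V_1,\tilde V_2,\theta_j,\tilde W_j)$ has the same law as $(\chi(V_1),\chi(V_2),\theta_j,\chi(W_j))$. In particular, $\theta_j$ is independent of $\tilde W_j$. Compute each vector label from its discretised view by the formula above, and round it to the nearest point of $\Gamma$.

Let $\chi$ tend pointwise to the identity. With probability tending to one, each unrounded vector is within $\rho$ of the corresponding ideal vector evaluated at $(\tilde V_1,\tilde V_2)$. This follows by continuity and a union bound, since each such event involves at most one $j$.

So for fine enough $\chi$, with probability at least $1-\beta$, all these events hold, and the ideal vectors at $(\tilde V_1,\tilde V_2)$ have norm at most $0.96$ and a sum in (T3) of at least $0.77$. Each rounded label is then within $2\rho$ of its ideal vector.

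The errors in (T1) and (T2) are at most $6\rho$ and $2(k+1)\rho$, and both are at most $\eta$. The sum in (T3) changes by at most $4k^2\rho<0.01$. So the labels are accepted. ∎

## Appendix B. Proof of Theorem 9

**Soundness.** Take a deterministic optimal policy for $\mathcal G$. In $\mathcal G'$, let each decision $D$ compute the tables that this policy assigns to $K(D)$, and apply $\tau_D$. For every assignment to the chance variables, the two policies produce the same external actions. The probability and the utility of that assignment involve no other actions. So the expected utilities are equal.

**Completeness.** We use the theorem of Nešetřil and Rödl (1977) in the following form, obtained by applying it once for each isomorphism type.

> Let $\mathfrak B$ be a finite linearly ordered structure in a finite relational language, and let $m\ge1$. There is a finite linearly ordered structure $\mathfrak C$ such that, for every colouring of its substructures with $m$ colours, $\mathfrak C$ contains an induced copy of $\mathfrak B$ in which isomorphic substructures have the same colour.

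Suppose that no translation exists. Call $D$ *blind* if $O_D=\emptyset$. Blind decisions belong to every $K(D)$, so a translation can be defined separately for each choice of their tables. Fix a choice for which this is impossible, and consider only profiles that extend it.

*The structures.* The elements of $\mathfrak B$ are the pairs $(C,t)$, where $C$ is a chance context and $t$ is a profile. They are ordered first by $C$. For each $C$, a unary relation marks the elements $(C,t)$. For each non-blind $D$ and each table $b$, a relation $R_{D,b}$ contains the tuples $((C,t))_{C\in O_D}$ with $t_D=b$.

The isomorphism type of the substructure on $\{(C,t):C\in O'_D\}$ is determined by $(t_{D'})_{D'\in K(D)}$.

Take $\mathfrak C$ as in the theorem, with $m$ the number of profiles of $\mathcal G'$. The *nominal values* of a chance context $C$ are the elements of $\mathfrak C$ marked by $C$.

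Define a *reference policy* on nominal values as follows. Blind decisions use their fixed tables. Any other $D$ uses the table $b$ if $R_{D,b}$ is the only one of its relations that contains the observed tuple. If there is no unique such table, it uses an arbitrary one.

*The model.* Each chance variable has a separate component for each path that uses it.

For each chance context, take the path in Definition 2(1). Draw a uniform nominal value at the source of this path, and copy it along the path to the context and to $Y$. No interior vertex is observed.

For each external decision that is not a parent of $Y$, take the path in Definition 2(2). Its first chance variable tosses a fair coin, and accordingly sends either the action or a blank along the path. Call this an *audit*.

The outcome knows all nominal values, and hence all reference actions. Set $Y=0$ in the following two cases, and $Y=1$ otherwise:

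- all audits are blank, and some decision that is a parent of $Y$ differs from its reference action;
- exactly one audit is not blank, and it carries an action other than the reference action.

The reference policy, ignoring the audits, obtains $Y=1$ surely.

*Extracting a translation.* Suppose that a deterministic policy for $\mathcal G'$ also obtains $Y=1$ surely. Run it on any nominal assignment with all audits blank. The decisions that are parents of $Y$ take their reference actions. So does every other external decision. This is because its audit coin is tossed at one of its children, so switching on that audit alone does not change its action.

With blank audits, the policy assigns a table to each $D$ for each nominal value of $O'_D$. Colour a substructure by the tables it receives, for those $D$ for which it consists of one uniquely marked element for each $C\in O'_D$. Use fixed default tables for the other decisions. Now take the copy of $\mathfrak B$ supplied by the theorem.

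On the assignment corresponding to a profile $t$, the reference policy uses the profile $t$. The new table at $D$ depends only on $(t_{D'})_{D'\in K(D)}$, and the external actions agree. This is a translation for the fixed blind tables, which is a contradiction.

So every deterministic policy for $\mathcal G'$ has expected utility below $1$, and $Z$ is material. ∎

## Appendix C. Proof of Theorem 10

A *dependency quantified Boolean formula* consists of a CNF formula in variables $y_1,\dots,y_l,z_1,\dots,z_m$, together with sets $I_g\subseteq\{1,\dots,l\}$ for $g\le m$. It is true if each $z_g$ can be chosen as a function of $(y_i)_{i\in I_g}$ so that the CNF holds for all $y$. Deciding truth is NEXP-complete (Peterson et al., 2001).

Let each $z_g$ range over the three nonzero vectors of $\mathbb F_2^2$, with $10$ for false and $01$ for true. Form a list of *forbidden* partial assignments, containing the falsifying assignment of each non-tautological clause, and the assignment $z_g=11$ for each $g$. The formula is true exactly when the functions $z_g$ can be chosen to avoid the whole list.

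**The blueprint.** Let $N$ consist of isolated roots $C_1,\dots,C_l$ and $O$. The wires are:

- $a_i$, with view $C_i$, for each $i$;
- $x_\alpha$, with view $N$, for each forbidden assignment $\alpha$;
- a pair $(f_g,f'_g)$, with view $N$, for each $g$.

For each $g$ there is a probe $G_g$, which sees $f_g$, $f'_g$ and $(C_i)_{i\in I_g}$.

Reading live as $1$, each $\alpha$ prescribes a pattern. If it assigns $y_i$, then $a_i$ should have that status. The pair $(f_g,f'_g)$ should have the status that $\alpha$ assigns to $z_g$, or $00$ if it assigns none.

One alarm is triggered when all the $x_\alpha$ are dead. For each $\alpha$ and each wire whose status it prescribes, another alarm is triggered when $x_\alpha$ is live and that wire has the wrong status.

Build $\mathcal G$ from one copy of this circuit, adding $Z$, $X$ and $Y$ as in Section 4.4. This takes polynomial time.

**If the formula is true.** Take any model and any deterministic policy. Let $y_i$ be the status of $a_i$, which is a function of $C_i$. Let $G_g$ compute $z_g(y)$, and output the linear form in $(f_g,f'_g)$ whose kernel is $\{00,z_g(y)\}$.

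If no alarm is triggered, then some $x_\alpha$ is live, and $y$ agrees with $\alpha$. Since $\alpha$ is avoided, it assigns to some $z_g$ a nonzero vector different from $z_g(y)$. That vector is the status of $(f_g,f'_g)$, so $G_g$ is live. Thus every world is open. The argument for Theorem 1A now shows that the VoI is zero.

**If the formula is false.** Let the $C_i$ be fair bits. Let $O$ consist of a uniformly chosen $\alpha$ and independent uniform offsets $o_g\in\mathbb F_2^2$. The intended rules are:

- $a_i=C_iP$;
- $x_\alpha=P$ for the chosen $\alpha$, and $0$ for the others;
- $(f_g,f'_g)=o_g+Pv_g$, where $v_g$ is the status prescribed by $\alpha$.

Define $E_B$, $E_P$ and $Y$ as in the proof of Theorem 1B, so that utility $1$ is attainable with the edge $Z\to X$.

Take any deterministic policy without that edge. For each value of $(C_i)_{i\in I_g}$, the rule of $G_g$ maps $\mathbb F_2^2$ to one bit. So it takes equal values at some pair $o$ and $o+z$ with $z\ne00$. Choose such a pair. The vector $z$ defines a function $z_g$ of $(y_i)_{i\in I_g}$, where $y_i=C_i$.

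As the formula is false, some $y$ makes these functions agree with a forbidden assignment $\alpha$. Consider the world with this $y$, this $\alpha$ and the chosen offsets. It has positive probability, no alarm is triggered in it, and every probe is dead. By Lemma 6, the policy has expected utility below $1$. So $Z$ is material. ∎
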